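\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{Hardness of Detecting a Zero in the Invertibility Sequence of Banded Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The invertibility sequence of a family of banded Toeplitz matrices records which of its first $n$ members are invertible. Wang and Wang compute it with $O(k^2n)$ field operations for bandwidth $2k+1$. We prove lower bounds, with the bandwidth as part of the input, for the weaker task of deciding whether this sequence contains a zero. For integer bands of bit size $s$, the Strong Exponential Time Hypothesis excludes time $n^{1-\epsilon}s^{O(1)}$, so under this hypothesis the exponent of $n$ in their algorithm is optimal. With $n$ in binary, the task is NP-hard. A randomized reduction carries both bounds to prime fields whose characteristic is part of the input. The bounds come from an unconditional polynomial-time construction. It turns any integer linear recurrence sequence into an integer band with one subdiagonal whose singular orders reproduce the zeros of the sequence, up to rescaling and a bounded shift. In particular, the Skolem problem reduces to the case where the generating function is the reciprocal of a polynomial.
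\end{abstract}

\begin{keyword}
banded Toeplitz matrix \sep invertibility sequence \sep conditional lower bound \sep Skolem problem
\end{keyword}

\end{frontmatter}

\section{Introduction and preliminaries}

A \emph{band} is a list $x_{-k},\dots,x_k$ with $x_k\ne0$. Its other entries, including $x_{-k}$, may vanish. With $x_j=0$ for $|j|>k$, it generates the Toeplitz matrices
\begin{equation}
M_n=(x_{j-i})_{i,j=1}^n=
\begin{bmatrix}
x_0&\cdots&x_k&&\\
\vdots&\ddots&&\ddots&\\
x_{-k}&&\ddots&&x_k\\
&\ddots&&\ddots&\vdots\\
&&x_{-k}&\cdots&x_0
\end{bmatrix},\qquad n=1,2,\dots.
\end{equation}
The \emph{invertibility sequence} of length $n$ \cite{WW} has $i$-th entry $1$ if $M_i$ is invertible and $0$ otherwise. Solvers that pass through the leading submatrices of $M_n$, such as the Levinson recursion and elimination without pivoting, need this sequence to contain no zero. Over a finite field, it describes the sizes at which a linear cellular automaton with null boundary is reversible \cite{Du}.

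A kernel vector of $M_i$, padded with $k$ zeros at each end, obeys a recurrence that can be run forwards because $x_k\neq0$. Hence $M_i$ is singular exactly when a certain $k\times k$ block $W_i$ of the $i$-th power of a companion matrix is singular. Wang and Wang \cite{WW} update an echelon form of $W_i$ and obtain the whole sequence in $5k^2n/2+kn$ operations, improving the $O(k^3n)$ method of Du et al.\ \cite{Du}. Printing $n$ bits takes time $n$, but a single entry costs only $O(k^3\log n)$ field operations by repeated squaring. It is therefore natural to ask whether one can check that no entry is zero much faster than by visiting all of them.

The closest earlier lower bounds concern the \emph{Skolem problem}, which asks whether an integer linear recurrence sequence has a zero. Blondel and Portier \cite{BP} proved it NP-hard, and Akshay, Balaji and Vyas \cite{ABV} studied hard subclasses. Recent preprints announce its decidability, without a complexity bound \cite{Bac,JH}; we do not use them. The determinants $\det M_n$ do form a linear recurrence sequence (see Widom \cite{Widom}, and Alekseyev and Khomovsky \cite{AK} for a recent account). However, the known hardness proofs write the instance into the initial values of the recurrence. Toeplitz determinants have no free initial values, since the band determines them. We know of no earlier hardness result for the invertibility sequence of a scalar band given by its full list of entries.

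We show that Toeplitz determinants can nevertheless simulate the zeros of every integer linear recurrence sequence, with polynomial overhead and with a single subdiagonal. Table~\ref{tab} lists the consequences. By SETH we mean the Strong Exponential Time Hypothesis \cite{IP} for bounded-error randomized algorithms: for each $\epsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$. The \emph{size} of an integer band, polynomial or recurrence is the number of bits in the full list of its defining integers, zeros included.

\begin{table}[h]
\centering
\caption{Upper and lower bounds. The lower bounds are for integer bands of size $s$, with $k$ part of the input.}
\label{tab}
\begin{tabular}{lll}
\hline
source & task & bound\\
\hline
Du et al.\ \cite{Du} & compute the sequence & $O(k^3n)$ field operations\\
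Wang and Wang \cite{WW} & compute the sequence & $5k^2n/2+kn$ field operations\\
Corollary~\ref{c:hard} & detect a zero & not in time $(s\log n)^{O(1)}$, unless $\mathrm{P}=\mathrm{NP}$\\
Corollary~\ref{c:hard} & detect a zero & not in time $n^{1-\epsilon}s^{O(1)}$, under SETH\\
\hline
\end{tabular}
\end{table}

Three ingredients are borrowed. Extracting residue classes of coefficients from a fraction $N(z)/G(z^m)$ is the device behind the algorithm of Bostan and Mori \cite{BM}; we use it in the opposite direction. Prescribing coefficients with binomials whose exponents lie in a short interval is an idea from Suzuki's work on cyclotomic polynomials \cite{Suzuki}; see also Somu \cite{Somu}. Encoding truth assignments by residues modulo primes is due to Stockmeyer and Meyer \cite{SM}. Our contribution is a way to remove the numerator of a rational series altogether, in polynomial time and without creating unwanted zero coefficients.

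Section~\ref{s:main} proves the simulation theorem and derives the lower bounds. Section~\ref{s:end} states what they leave open.

\section{Singular orders of banded Toeplitz matrices}\label{s:main}

All our examples belong to the following class.

\begin{definition}
A band is \textbf{Hessenberg} if $x_{-1}\ne0$ and $x_j=0$ for $j<-1$. An integer $n\ge1$ is a \textbf{singular order} of a band if $\det M_n=0$.
\end{definition}

Hessenberg bands correspond to polynomials $P(z)=\sum_{j=-1}^{k}x_jz^{j+1}$ of degree at least $2$ with $P(0)\ne0$. Put $\det M_0=1$. Expansion along the first row gives $\det M_n=\sum_{j=0}^{n-1}(-x_{-1})^jx_j\det M_{n-1-j}$, and hence the classical identity (cf.\ \cite[Proposition 2.3]{AK})
\begin{equation}\label{e:det}
\sum_{n\ge0}(-1)^n\det M_n\,z^n=\frac{x_{-1}}{P(x_{-1}z)}.
\end{equation}
So the singular orders are the positions of the zero coefficients of $1/P$.

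The sequences to be simulated are given by integers $u_0,\dots,u_{r-1}$ and $\alpha_1,\dots,\alpha_r$, with
\begin{equation}\label{e:rec}
u_t=\alpha_1u_{t-1}+\dots+\alpha_ru_{t-r},\qquad \alpha_r\ne0.
\end{equation}

\begin{theorem}\label{t:main}
There is a deterministic polynomial-time algorithm which, given the recurrence \eqref{e:rec} and its initial values, outputs an integer Hessenberg band and a positive integer $m$. The value of $m$ is polynomially bounded in the input size, and with $h=r+2$ the following hold.
\begin{itemize}
\item[(i)] If $n$ is a singular order and $t=\lfloor n/m\rfloor$, then $u_t=0$ or $u_{t+h}=0$.
\item[(ii)] If $t\ge0$ and $u_t=0$, then some singular order $n$ has $\lfloor n/m\rfloor\in\{t,t-h\}$.
\end{itemize}
\end{theorem}

We first fix notation. Write $F[n]$ for the coefficient of $z^n$ in a power series $F$, with $F[n]=0$ for $n<0$. Put $Z(F)=\{n\ge0:F[n]=0\}$, and call $F$ \emph{zero-free} if $Z(F)$ is empty. Let $\sigma_\ell(z)=1+z+\dots+z^{\ell-1}$. A polynomial $q$ is \emph{alternating} if $(-1)^nq[n]>0$ for $0\le n\le\deg q$. Products of alternating polynomials are alternating. To find small primes we use two facts: a nonzero integer of absolute value at most $2^\ell$ has at most $\ell$ prime factors, and the $\ell$-th prime is at most $\ell^2$ for $\ell\ge2$.

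\begin{definition}
The \textbf{$m$-sections} of a series $H$ are $H^{(a)}=\sum_{t\ge0}H[mt+a]z^t$ for $0\le a<m$. We call $H$ an \textbf{$m$-lift} of $F$ if $\{\lfloor n/m\rfloor:n\in Z(H)\}=Z(F)$.
\end{definition}

An $m'$-lift of an $m$-lift is an $mm'$-lift. If at least one $m$-section of $H$ equals $F$, and every section that differs from $F$ is zero-free, then $H$ is an $m$-lift of $F$.

The $m$-sections of $N(z)/G(z^m)$ are the series $N^{(a)}/G$. If $N$ divides $G(z^m)$, the fraction is the reciprocal of a polynomial, although its sections may have complicated numerators. This suggests a plan. We pass to a lift whose denominator vanishes at a great many roots of unity but whose numerator is still small. We then hide that numerator in a section of a product of cyclotomic polynomials, which cancels against the denominator. The first lemma keeps the unwanted sections zero-free at each stage.

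For $K>0$ and a complex series $E$ with $E[0]\ne0$, put
\[
\|E\|_K=\sum_{j\ge0}\bigl|E[j]/E[0]\bigr|\,K^{-j}.
\]
Then $\|EE'\|_K\le\|E\|_K\|E'\|_K$.

\begin{lemma}\label{l:free}
Let $E\in\mathbb{Q}[[z]]$ with $E[0]\ne0$.
\begin{itemize}
\item[(a)] If a prime $\pi$ divides no denominator of a coefficient of $E$, and $E[0]\not\equiv0\pmod\pi$, then $E/(\pi-z)$ and $E/(\pi+z)$ are zero-free.
\item[(b)] If $\|E\|_K<2$, then $E/(1+Kz)$ is zero-free.
\end{itemize}
\end{lemma}

\begin{proof}
The $n$-th coefficient of $E/(\pi-z)$ is $\pi^{-n-1}\sum_{j\le n}E[j]\pi^j$, and the sum is congruent to $E[0]$ modulo $\pi$. Replacing $z$ by $-z$ gives the other sign. The $n$-th coefficient of $E/(1+Kz)$ is $(-K)^n\sum_{j\le n}E[j](-K)^{-j}$. In case (b), the term $j=0$ outweighs all the others together.
\end{proof}

Next we bring the input into a normal form.

\begin{lemma}\label{l:normal}
Let $h=r+2$ and $d=6h$. From \eqref{e:rec} one can compute in polynomial time $q,g\in\Z[z]$ such that $q$ is alternating of degree $d-2$, $g$ has no root in $|z|<1$, and the series
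\begin{equation}\label{e:normal}
F=\frac{q}{(1-z^d)(1-z)\,g}
\end{equation}
has the following properties. If $n\in Z(F)$ and $t=\lfloor n/3\rfloor$, then $u_tu_{t+h}=0$. If $t\ge0$ and $u_t=0$, then some $n\in Z(F)$ has $\lfloor n/3\rfloor\in\{t,t-h\}$.
\end{lemma}

\begin{proof}
Extend $u$ to negative indices by \eqref{e:rec}; the new values are rational. Let $\chi=1-\alpha_1z-\dots-\alpha_rz^r$ and $y_t=(1/\chi)[t]$. Let $\omega$ be either of the sequences $u,y$, and let $|t|\le h$ with $\omega_t\ne0$. The number $\alpha_r^h\omega_t$ is an integer, and the recurrence bounds the growth of $\omega$. So we can compute an integer $\Xi$ of polynomial bit length such that $|\omega_t|\ge1/\Xi$ and $|\omega_{t+i}|\le\Xi^i$ for all such $\omega,t$ and all $i\ge1$. With $\rho=1/(3\Xi^2)$ we get
\begin{equation}\label{e:dom}
\sum_{i\ge1}|\omega_{t+i}|\rho^i<|\omega_t|
\qquad(\omega\in\{u,y\},\ |t|\le h,\ \omega_t\ne0).
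\end{equation}
The case $\omega=y$, $t=0$ shows that $\chi(\rho z)$ has no root in $|z|<1$.

Put $v_t=\rho^tu_t$ and $V_j=\sum_{t\ge0}v_{t+j}z^t$ for $j\in\Z$. Each $\chi(\rho z)V_j$ is a polynomial of degree less than $r$. For $j\in\{0,h\}$ define
\[
U_j=\frac{V_j-z^hV_{j-h}}{1-z^{2h}}=\frac{\varphi_j}{(1-z^{2h})\chi(\rho z)},
\qquad \deg\varphi_j\le h+r-1=2h-3.
\]
We have $z^hV_{j-h}=\sum_{h\le n<2h}v_{n+j-2h}z^n+z^{2h}V_j$. Writing $\bar n=n\bmod 2h$, we obtain
\[
U_j[n]=
\begin{cases}
v_{n+j}&\text{if }\bar n<h,\\
v_{n+j}-v_{\bar n+j-2h}&\text{if }\bar n\ge h.
\end{cases}
\]
In the second case the index $\bar n+j-2h$ lies in $[-h,h)$ and is smaller than $n+j$. By \eqref{e:dom}, the subtracted term is either zero or larger in absolute value than $v_{n+j}$. Thus $U_j[n]=0$ always implies $u_{n+j}=0$. Conversely, let $t\ge0$ and $u_t=0$. Then $U_0[t]=0$ if $\bar t<h$, and $U_h[t-h]=0$ otherwise.

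We also need the series
\[
U_*=\frac{\sigma_{2h-1}(z)}{(1-z^{2h})\chi(\rho z)}.
\]
Its $n$-th coefficient is the sum of $y_i\rho^i$ over those $0\le i\le n$ with $n-i\not\equiv-1\pmod{2h}$. This sum involves either $y_0=1$ or all of $y_1,\dots,y_r$. The latter are not all zero, because $\chi\not\equiv1\pmod{z^{r+1}}$. By \eqref{e:dom} the first nonzero term outweighs the rest, so $U_*$ is zero-free.

Let $Y$ be a positive integer exceeding $16$ times the absolute value of every coefficient of $\varphi_0$ and $\varphi_h$. Interleave the three series:
\[
\widetilde F=YU_*(z^3)+zU_0(z^3)+z^2U_h(z^3)=\frac{\tilde q}{(1-z^d)\chi(\rho z^3)},
\qquad
\tilde q=Y\sigma_{2h-1}(z^3)+z\varphi_0(z^3)+z^2\varphi_h(z^3).
\]
The set $Z(\widetilde F)$ has the two required properties. The polynomial $\tilde q$ has degree $d-6$ and has coefficient $Y$ at $0,3,\dots,d-6$. By the choice of $Y$, all $d-1$ coefficients of $(1+z)^4\tilde q$ are positive. Take
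\[
q=(1-z)^4\,\tilde q(-z),\qquad g=(1-z)^3\chi(-\rho z^3),
\]
both multiplied by a positive common denominator. Since $d$ is even, $F(z)=\widetilde F(-z)$, and so $Z(F)=Z(\widetilde F)$.
\end{proof}

A factor $1-z^D$ in the denominator allows us to substitute $z^m$ for $z$ in the rest of the denominator while hardly changing the numerator.

\begin{lemma}\label{l:rot}
Let $f,G\in\Z[z]$ with $\deg f=D-2$. Let $\pi$ be a prime that divides none of $G(0),f[0],\dots,f[D-2]$. For every positive $m\equiv1\pmod D$, the series
\[
H=\frac{(\pi-z)f(z)}{(1-z^D)(\pi-z^m)G(z^m)}
\qquad\text{is an $m$-lift of}\qquad
\frac{f}{(1-z^D)G}.
\]
\end{lemma}

\begin{proof}
The polynomial $N=(\pi-z)f$ has degree $D-1$, so the $n$-th coefficient of $N/(1-z^D)$ is $N[n\bmod D]$. Since $m\equiv1\pmod D$,
\[
H^{(a)}=\frac{1}{(\pi-z)G}\sum_{t\ge0}N[(a+t)\bmod D]\,z^t.
\]
If $D$ divides $a$, this equals $f/((1-z^D)G)$. Otherwise the sum has constant term $N[a\bmod D]\equiv-f[(a\bmod D)-1]\not\equiv0\pmod\pi$, and $H^{(a)}$ is zero-free by Lemma~\ref{l:free}(a).
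\end{proof}

\begin{definition}
A polynomial $G\in\Z[z]$ is \textbf{$\Lambda$-rich} if it has no root in $|z|<1$, it vanishes at $1$, and every root of unity of even order at most $\Lambda$ is a root of $G$ of multiplicity at least $\Lambda$.
\end{definition}

The next lemma makes the denominator rich. It is essential that the coefficients of the numerator gain only $O(\log\Lambda)$ bits.

\begin{lemma}\label{l:rich}
Let $F$ be as in Lemma~\ref{l:normal}, let $s_1$ be the total size of $q$ and $g$, and let $\Lambda\ge s_1$ be a multiple of $d$. In time $\Lambda^{O(1)}$ one can compute $f,G\in\Z[z]$ and $m_1\le\Lambda^{O(1)}$ such that $f/G$ is an $m_1$-lift of $F$ and $G$ is $\Lambda$-rich. Moreover $\deg f=d$, $\deg G\le\Lambda^{O(1)}$, and $G(0)$ and the coefficients of $f$ have absolute value at most $2^{s_1}\Lambda^{O(1)}$. The implied constants are absolute.
\end{lemma}

\begin{proof}
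Put
\[
A=\prod_{\beta\le\Lambda,\ \beta\text{ odd}}(1-z^\beta)^\Lambda,\qquad D=d+1+\deg A.
\]
The polynomial $A(-z)$ is $(1+z)^\Lambda$ times factors $1+z^\beta$ with $\beta\le\Lambda$. These factors create no gaps, so $A$ is alternating. Since $d\mid\Lambda$, we have $D\equiv1\pmod d$, and in particular $D$ is odd.

Let $\pi_1$ be the least prime dividing neither $g(0)$ nor a coefficient of $q$. Apply Lemma~\ref{l:rot} to \eqref{e:normal}, with period $d$ and modulus $D$. The factor $1-z$ becomes $1-z^D$, and we obtain the following $D$-lift of $F$:
\[
\frac{(\pi_1-z)q}{(1-z^D)\widetilde G}=\frac{(\pi_1-z)qA}{(1-z^D)A\widetilde G},
\qquad \widetilde G=(1-z^d)(\pi_1-z^D)g(z^D).
\]
The numerator on the right is alternating of degree $D-2$. Let $\pi_2$ be the least prime dividing neither $\widetilde G(0)$ nor a coefficient of this numerator. As $D$ is odd, there is a positive $S\le\Lambda D$ that is congruent to $1$ modulo $D$ and divisible by the largest power of two not exceeding $\Lambda$. Apply Lemma~\ref{l:rot} to the right-hand side, with period $D$ and modulus $S$, and cancel $A(z)$. The result is a $DS$-lift $f/G$ of $F$, where
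\[
f=(\pi_1-z)(\pi_2-z)q,\qquad
G=(1-z^D)(\pi_2-z^S)\,\widetilde G(z^S)\prod_{\beta\le\Lambda,\ \beta\text{ odd}}\sigma_S(z^\beta)^\Lambda.
\]
Let $\zeta$ have order $2^i\beta\le\Lambda$ with $i\ge1$ and $\beta$ odd. Then $\zeta^\beta\ne1=\zeta^{\beta S}$, so $\zeta$ is a root of $\sigma_S(z^\beta)$. Also $G(1)=0$, and no factor of $G$ has a root in $|z|<1$. Hence $G$ is $\Lambda$-rich.

Finally, $\deg A\le\Lambda^3$, and $A$ has at most $\Lambda^2$ binomial factors. So $\pi_1$, the size of $(\pi_1-z)qA$, and consequently $\pi_2$ are all at most $\Lambda^{O(1)}$. The remaining bounds follow from the formulas for $f$ and $G$, since $G(0)=\pi_1\pi_2g(0)$.
\end{proof}

We now hide a polynomial with small nondecreasing coefficients in a product of binomials. The other sections of this product have no simple formula, so we control them by a counting argument.

\begin{lemma}\label{l:window}
Let $\delta+1\ge4$ be a power of two, and let $V\in\Z[z]$ have degree $\delta-1$ and satisfy
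\[
1=V[0]\le V[1]\le\dots\le V[\delta-2]<V[\delta-1]=R.
\]
Let $K\ge(200R)^2$ be even. In time $(\delta K)^{O(1)}$ one can compute an odd $T=O(\delta KR)$ and a product $Q$ of binomials $1+z^\beta$, with $\deg Q<(\delta+1)T$, such that one $T$-section of $Q$ equals $(1+Kz)V$, and each of the other sections has nonzero constant term and satisfies $\|Q^{(a)}\|_K<8/5$.
\end{lemma}

\begin{proof}
Put $\widetilde V=(1+Kz)V$ and $e_j=\widetilde V[j]-\widetilde V[j-1]$ for $1\le j\le\delta$. Monotonicity gives $e_j\ge0$ for $j<\delta$, and the last, strict inequality gives $e_\delta\ge K-R>0$. Also
\[
K\le e_1\le K+R,\qquad e_1+\dots+e_\delta=KR-1.
\]
Since $KR-1$ is odd, we can choose $X\in\{\delta,\delta+1\}$ so that
\[
B=\prod_{j=1}^{\delta}(1+z^{X+j})^{e_j}
\]
has odd degree. Let $L$ be the least power of two exceeding $\deg B$, and put
\[
T=L+\deg B,\qquad C=\sigma_L(z)B,\qquad Q=C(z)\,\sigma_{\delta+1}(z^{T-1}).
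\]
Then $T$ is odd, $T=O(\delta KR)$, $\deg C=T-1$ and $\deg Q=(\delta+1)(T-1)$. As $L$ and $\delta+1$ are powers of two, $Q$ is a product of binomials $1+z^\beta$.

For $0\le n<L$ we have $C[n]=B[0]+\dots+B[n]$. From $n=L-1$ onwards, $C[n]$ is nonincreasing. All of $C[0],\dots,C[T-1]$ are positive. Since $B\equiv1+\sum_je_jz^{X+j}\pmod{z^{2X+2}}$,
\[
C[0]=\dots=C[X]=1,\qquad C[X+j]=\widetilde V[j]\quad(0\le j\le\delta).
\]
Collecting the exponents $n+i(T-1)$ that are congruent to $a$ modulo $T$ gives
\begin{equation}\label{e:window}
Q^{(a)}=\sum_{i=0}^{\delta}C[a+i]\,z^i+\sum_{i=1}^{\delta}C[a+i-T]\,z^{i-1}\qquad(0\le a<T).
\end{equation}
The coefficients of the second sum are $0$ or $1$, because $a+i-T<X$. For $a=X$ that sum vanishes, and $Q^{(X)}=\widetilde V$.

To treat the other sections, we claim that for all $n\ge1$,
\begin{equation}\label{e:ratio}
C[n]\le\theta_nK\,C[n-1],\qquad
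\theta_n=\begin{cases}
1.03&\text{if }n=X+1,\\
0.53&\text{if $n$ is a larger multiple of }X+1,\\
0.02&\text{otherwise.}
\end{cases}
\end{equation}
This is clear for $n\ge L$. Let $n<L$, so that $C[n]=C[n-1]+B[n]$. Take a collection of distinct items, $e_j$ of which have weight $X+j$, and call those of weight $X+1$ \emph{light}. Then $B[n]$ counts the subsets of weight $n$, and $C[n-1]$ counts the subsets of smaller weight. Fewer than $KR$ items have any given weight. Every subset of weight $n$ is of at least one of the following kinds.
\begin{itemize}
\item \emph{It has more than $\sqrt K$ items.} Deleting any item gives a subset of smaller weight. Each such subset arises in at most $KR$ ways. So there are at most $R\sqrt K\,C[n-1]$ subsets of this kind.
\item \emph{It has at most $\sqrt K$ items, and one of them is not light.} Replace one such item by an unused light item, for which there are at least $K-\sqrt K\ge K/2$ choices. The weight decreases. Each result arises in at most $\sqrt K\cdot KR$ ways, by the choice of the inserted and the removed item. So there are at most $2R\sqrt K\,C[n-1]$ subsets of this kind.
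\item \emph{All its items are light.} Then $n=\mu(X+1)$ for an integer $\mu\ge1$. The number of these subsets is $\binom{e_1}{\mu}\le\frac{e_1}{\mu}\binom{e_1}{\mu-1}\le\frac{e_1}{\mu}C[n-1]$.
\end{itemize}
Since $1+3R\sqrt K\le0.02K$ and $e_1\le1.01K$, this proves \eqref{e:ratio}.

Let $a\ne X$. Then $\theta_{a+1}\le0.53$, and at most one of $a+1,\dots,a+\delta$ is a multiple of $X+1$. The constant term of $Q^{(a)}$ is at least $C[a]\ge1$. Therefore \eqref{e:window} and \eqref{e:ratio} give
\[
\|Q^{(a)}\|_K\le1+0.53+1.03\sum_{i\ge2}0.02^{\,i-1}+\sum_{i\ge1}K^{-i}<\frac85.\qedhere
\]
\end{proof}

The cost of Lemma~\ref{l:window} is polynomial in the values of the coefficients, whereas our numerator has coefficients written in binary. The last lemma first expands them into small digits and then removes the numerator.

\begin{lemma}\label{l:remove}
There is an absolute constant $c_0$ with the following property. Let $c=2^j-1\ge c_0$ with $j$ odd, so that $b=(c-4)/3$ is an integer. Let $f,G\in\Z[z]$, where $\deg f\le c$ and $G$ is $c^{23}$-rich. Suppose that $\deg G$, $|G(0)|$ and all $|f[t]|$ are at most $2^b$. Then one can compute $P\in\Z[z]$ of degree at least $2$ with $P(0)\ne0$, and $m_2\le c^{O(1)}$, such that $1/P$ is an $m_2$-lift of $f/G$. The time is polynomial in $c$ and the size of $G$.
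\end{lemma}

\begin{proof}
\emph{Expansion into digits.} The polynomial
\[
\Gamma=(1+z)^b\,(1-z^{b+1}+z^{2b+2})
\]
has degree $c-2$. Its coefficients are three consecutive copies of $\binom b0,\dots,\binom bb$, with signs $+,-,+$. Every integer in $[0,2^b]$ has a greedy expansion in the numbers $\binom b{\lfloor b/2\rfloor},\dots,\binom b0$ with digits at most $b+1$. Indeed, the first of these numbers is at least $2^b/(b+1)$, and consecutive ones differ by a factor at most $b$. Using the middle copy for negative integers, we can write
\[
f[t]=\sum_{i=0}^{c-2}\eta_{t,i}\,\Gamma[i],\qquad \eta_{t,i}\in\Z_{\ge0},\qquad \sum_i\eta_{t,i}\le(b+1)^2\qquad(0\le t\le c).
\]
Let $\pi$ be the least prime that exceeds $b$ and does not divide $G(0)$. It is among the first $2b+1$ primes, so $\pi\le c^2$. Put $\delta=c(c+2)$, so that $\delta+1$ is a power of two, and define
\[
\Omega=1+(\pi+z^c)\sum_{t,i}\eta_{t,i}\,z^{ct+c-1-i}+z^{\delta-1}+z^{\delta-b-2},\qquad
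R=\Omega(1),\qquad V=\frac{\Omega-Rz^\delta}{1-z}.
\]
The polynomial $\Omega$ has nonnegative coefficients, constant term $1$ and degree $\delta-1$. The coefficients of $V$ are the partial sums of those of $\Omega$, so $V$ satisfies the hypothesis of Lemma~\ref{l:window}. Also $R\le3+(c^2+1)c^3\le c^6$.

Now let
\[
\Theta=\frac{(1-z)\Gamma(z)}{(\pi+z^c)G(z^c)},\qquad\text{so that}\qquad
V\Theta=\frac{N(z)}{(\pi+z^c)G(z^c)},\quad N=(\Omega-Rz^\delta)\Gamma.
\]
We claim that $V\Theta$ is a $c$-lift of $f/G$. Consider first the $c$-section of index $c-1$. For $z^{ct+c-1-i}\Gamma$ with $0\le i\le c-2$ this section is $\Gamma[i]z^t$, and for $z^{ct}\Gamma$ it is zero. The contributions of $z^{\delta-1}$ and $z^{\delta-b-2}$ cancel, since $\Gamma[0]+\Gamma[b+1]=0$. Hence $N^{(c-1)}=(\pi+z)f$, and $(V\Theta)^{(c-1)}=f/G$. For $0\le a\le c-2$ we have $N[a]\equiv\Gamma[a]\not\equiv0\pmod\pi$, because $\pi>b$. These sections of $V\Theta$ are zero-free by Lemma~\ref{l:free}(a), which proves the claim.

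\emph{Passing to binomials.} Apply Lemma~\ref{l:window} to $V$ with $K=(200c^6)^2$. It gives $Q$ and an odd $T=O(c^{20})$. Up to a constant, $\Theta$ is a product of $c-1$ factors $1-\gamma z$ and $\deg G+1$ factors $1/(1-\gamma z^c)$, all with $|\gamma|\le1$. So for large $c_0$,
\[
\|\Theta\|_K\le(1+K^{-1})^{c}\,(1-K^{-c})^{-2^b-1}\le\frac54.
\]
Consider
\begin{equation}\label{e:final}
H=\frac{Q(z)\,\Theta(z^T)}{1+Kz^T}
=\frac{(1-z^T)\,J(z)}{(1+Kz^T)(\pi+z^{cT})\,G(z^{cT})},\qquad J=Q(z)\Gamma(z^T).
\end{equation}
Its $T$-sections are $Q^{(a)}\Theta/(1+Kz)$. One of them equals $V\Theta$. For the others $\|Q^{(a)}\Theta\|_K<\frac85\cdot\frac54=2$, so they are zero-free by Lemma~\ref{l:free}(b). Thus $H$ is a $cT$-lift of $f/G$.

\emph{Cancelling the numerator.} The polynomial $J$ is a product of binomials $1+z^\beta$ and one trinomial $1-z^\beta+z^{2\beta}$. Hence every root $\zeta$ of $J$ is a root of unity of even order at most $3\deg J$, and its multiplicity is at most $\deg J$. We have $\deg J<(\delta+1+c)T=O(c^{22})$, so $3\deg J\le c^{23}$ for large $c_0$. Since $cT$ is odd, $\zeta^{cT}$ also has even order at most $c^{23}$. By richness, $\zeta$ is a root of $G(z^{cT})$ of multiplicity at least $c^{23}$. The roots of $1-z^T$ are simple and have odd order, and they are roots of $G(z^{cT})$ because $G(1)=0$.

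Consequently $(1-z^T)J$ divides $G(z^{cT})$. Its leading coefficient is $-1$, so the quotient lies in $\Z[z]$. By \eqref{e:final}, $H=1/P$ with $P\in\Z[z]$, $P(0)=\pi G(0)\ne0$ and $\deg P\ge T\ge2$. All polynomials above have size polynomial in $c$ and the size of $G$.
\end{proof}

\begin{algorithm}[h]
\caption{simulation of a linear recurrence by a Toeplitz band}
\label{a:main}
\KwData{$\alpha_1,\dots,\alpha_r$ and $u_0,\dots,u_{r-1}$}
\KwResult{an integer Hessenberg band and the scale $m$}
\tcp{Step 1: normal form}
compute $d,q,g$ by Lemma~\ref{l:normal}, and let $s_1$ be the total size of $q$ and $g$\;
\tcp{Step 2: rich denominator}
let $c$ be the least number $2^j-1\ge\max(6s_1,c_1)$ with $j$ odd, and set $\Lambda=dc^{23}$\;
compute $f,G,m_1$ by Lemma~\ref{l:rich}\;
\tcp{Step 3: removal of the numerator}
compute $P,m_2$ by Lemma~\ref{l:remove}\;
return $k=\deg P-1$, the band $x_i=P[i+1]$ $(|i|\le k)$, and $m=3m_1m_2$\;
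\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Run Algorithm~\ref{a:main}, where $c_1\ge c_0$ is a sufficiently large absolute constant. The hypotheses and costs of the steps are as follows.
\begin{itemize}
\item \textbf{Step 1} takes polynomial time. So $s_1$ is polynomial in the input size, and $d\le s_1$.
\item \textbf{Step 2} has $c=O(s_1)$ and $s_1\le\Lambda\le c^{24}$, and takes time $c^{O(1)}$. It gives a $c^{23}$-rich $G$ and $\deg f=d\le c$. The numbers $\deg G$, $|G(0)|$ and $|f[t]|$ are at most $2^{c/6}c^{O(1)}$, which is at most $2^{(c-4)/3}$ by the choice of $c_1$.
\item \textbf{Step 3} therefore meets the hypotheses of Lemma~\ref{l:remove}, and takes time $c^{O(1)}$.
\end{itemize}
The series $1/P$ is an $m_1m_2$-lift of $F$. By \eqref{e:det},
\[
\{\lfloor n/m\rfloor:n\text{ is a singular order}\}=\{\lfloor n/3\rfloor:n\in Z(F)\}.
\]
Statements (i) and (ii) now follow from Lemma~\ref{l:normal}.
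\end{proof}

The first two consequences need no complexity hypothesis.

\begin{corollary}\label{c:skolem}
The following problems are equivalent under polynomial-time many-one reductions:
\begin{itemize}
\item[(a)] deciding whether a sequence \eqref{e:rec} has $u_t=0$ for some $t\ge0$;
\item[(b)] the same problem for the initial values $u_{1-r}=\dots=u_{-1}=0$, $u_0=1$;
\item[(c)] deciding whether an integer Hessenberg band has a singular order.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{t:main} reduces (a) to (c). The polynomial $P(x_{-1}z)/x_{-1}$ has integer coefficients and constant term $1$, so \eqref{e:det} reduces (c) to (b). Computing $u_1,\dots,u_{r-1}$ reduces (b) to (a).
\end{proof}

\begin{corollary}\label{c:far}
For every $\nu\ge2$ there is an integer Hessenberg band of size $\nu^{O(1)}$ whose set of singular orders is finite and nonempty, and has no element below $2^\nu$.
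\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:main} to $u_t=t-2^\nu-4$, for which $r=2$ and $h=4$.
\end{proof}

So a prefix of polynomial length does not suffice to certify that all $M_n$ are invertible. We now turn to arbitrary algorithms. By \emph{zero detection} we mean the following problem: given a band and an integer $n$ in binary, decide whether one of $M_1,\dots,M_n$ is singular.

\begin{corollary}\label{c:hard}
Zero detection for integer Hessenberg bands is NP-hard. Under SETH, there are no constants $\epsilon>0$ and $\kappa$ for which it can be solved in time $O(n^{1-\epsilon}s^\kappa)$, where $s$ is the size of the band, even with bounded error.
\end{corollary}

\begin{proof}
Fix $w\ge3$ and take a $w$-CNF formula in $\nu$ variables. We may assume that it has $O(\nu^w)$ clauses and at least one. Put $\lambda=\lceil\log_2\nu\rceil$, and split the variables into $\lceil\nu/\lambda\rceil$ blocks of at most $\lambda$ variables. By Chebyshev's estimates, we can assign to the blocks distinct primes $\ell_i$ with $2^\lambda\le\ell_i=O(2^\lambda)$. Their product is
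\[
\Pi=2^{\nu+O(\nu/\log\nu)}.
\]
An integer $t$ encodes the assignment whose $i$-th block is read from the lowest binary digits of $t\bmod\ell_i$. By the Chinese remainder theorem, every assignment is encoded by some $0\le t<\Pi$.

Let $u_t$ be the number of clauses violated by the assignment that $t$ encodes. The contribution of the $j$-th clause is periodic in $t$, with a period $\tau_j=O(\nu^w)$ that is a product of at most $w$ of the primes. So $u$ satisfies the recurrence with characteristic polynomial $\prod_j(z^{\tau_j}-1)$. This recurrence and its initial values can be written down in time $\nu^{O(w)}$.

Apply Theorem~\ref{t:main} and put $n=m\Pi$. If the formula is satisfiable, there is a singular order below $n$ by (ii). If it is not, there is no singular order at all by (i). The case $w=3$ proves NP-hardness. For each fixed $w$ we have $s\le\nu^{O(w)}$ and $n=2^{\nu+o(\nu)}$. An algorithm with the stated running time, where we may take $\epsilon<1$, would decide satisfiability in time $2^{(1-\epsilon)\nu+o(\nu)}$ with $\epsilon$ independent of $w$. This contradicts SETH.
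\end{proof}

For each fixed $w$, the bandwidth in these instances is only polylogarithmic in $n$. Reduction modulo a prime gives both the matching upper bound and a version for finite fields.

\begin{corollary}\label{c:field}
For integer bands of size $s$, the invertibility sequence of length $n$ can be computed with bounded error in $n\,(s\log n)^{O(1)}$ bit operations. Over $\F_p$, with the prime $p$ part of the input, zero detection for Hessenberg bands is NP-hard under randomized reductions, and under SETH it cannot be solved in time $n^{1-\epsilon}(k\log p)^{O(1)}$ for any $\epsilon>0$.
\end{corollary}

\begin{proof}
For an integer band, $|\det M_i|\le(\sum_j|x_j|)^i\le2^{si}$. So at most $2n^2s$ primes divide a nonzero band entry or a nonzero $\det M_i$ with $i\le n$. A uniformly random prime $p\le(ns)^3$ avoids them with probability tending to $1$ as $ns\to\infty$. In that case the band has the same invertibility sequence of length $n$ over $\F_p$ as over $\mathbb{Q}$. Testing $W_1,\dots,W_n$ over $\F_p$ as in \cite{WW} gives the upper bound. Since $\log p=O(\log(ns))$, the same reduction carries Corollary~\ref{c:hard} to $\F_p$.
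\end{proof}

\section{Conclusion}\label{s:end}

Integer Toeplitz bands with one subdiagonal can simulate the zeros of any integer linear recurrence sequence with polynomial overhead. Deciding whether such a band has a singular order is therefore equivalent to the Skolem problem. Under SETH, among algorithms whose cost is polynomial in the size of the band, the best exponent of $n$ for detecting a zero is $1$. The algorithm of \cite{WW} attains this exponent while computing the entire sequence.

The lower bounds require the bandwidth to grow, and they do not determine the best power of $k$. They also do not cover a fixed finite field, or bands that are required to be symmetric or to have $x_{-k}x_k\ne0$.

\end{document}
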